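\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A short proof of the semicircle law for band matrices with exchangeable entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Kirsch and Kriecherbauer. If real symmetric
$N\times N$ band matrices are filled from an infinite exchangeable sequence with
finite fourth moment, then their rescaled eigenvalue distributions converge to a
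semicircle of random radius. The half-width must tend to infinity, and the band
must be periodic or have half-width $o(N)$ or $N-o(N)$. After de Finetti's theorem,
the proof consists of a contraction estimate for the diagonal of the resolvent,
the bounded differences inequality, and a trace bound that removes the mean.
It yields almost sure convergence however slowly the band widens, and a small
modification covers entries with only a second moment. For entries with all
moments and bandwidths growing at least like a power of $N$, we also reprove the
first order asymptotics of the operator norm.
\end{abstract}

\section{Introduction}

The objects of this paper are real symmetric $N\times N$ random matrices that
vanish outside a band of half-width $b_N$ around the diagonal. The band is called
\emph{strict} or \emph{periodic} according to whether indices are placed on a line
or on a circle. Its bandwidth is $w_N=\min(N,2b_N+1)$, and the choice $b_N=N-1$
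gives full matrices.

To a real symmetric matrix with eigenvalues $\lambda_1,\dots,\lambda_N$ we attach
its eigenvalue distribution measure $\frac1N\sum_j\delta_{\lambda_j}$. The limits
that occur below are the semicircle distributions
\[
 d\sigma_v(x)=\frac{1}{2\pi v}\sqrt{(4v-x^2)_+}\;dx\quad(v>0),
 \qquad \sigma_0=\delta_0 .
\]
Weak convergence is written $\Rightarrow$. Random measures $\mu_N$ converge to
$\mu$ \emph{weakly almost surely} if $\IP(\mu_N\Rightarrow\mu)=1$. This implies
\emph{weak convergence in probability}, which means that
$\int f\,d\mu_N\to\int f\,d\mu$ in probability for each bounded continuous $f$.

For centred independent entries, Wigner's semicircle law \cite{Wigner} was carried
over to band matrices in \cite{BMP,MPK}. Full matrices with exchangeable entries
were treated by Chatterjee \cite{Chatterjee}. Kirsch and Kriecherbauer
\cite[Theorem 23]{KK} studied band matrices filled from an infinite exchangeable
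sequence with finite moments of all orders. They assume that $b_N\to\infty$ and,
for strict bands, that $b_N/N$ tends to $0$ or to $1$. They prove that after
division of the matrices by $\sqrt{w_N}$ the eigenvalue distribution measures
converge weakly in probability to $\sigma_V$, where the random variable $V$ is the
limiting empirical variance of the sequence. If $\sum_N(Nb_N)^{-1}<\infty$, they
obtain almost sure convergence.

Their proof uses de Finetti's theorem to pass to independent entries, in general
with non-zero mean. The centred case is handled by counting closed paths and pairs
of closed paths. To remove the mean, the periodic band pattern is diagonalised and
split into a part of small norm and a part of small rank, each with its own
perturbation estimate. An approximation lemma transfers convergence in
probability, and a further comparison leads from periodic to strict bands.

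The later papers \cite{FKK,CFK} refine the path counting for approximately
uncorrelated entries, again with growth conditions on $b_N$ for almost sure
convergence. For centred independent entries such conditions are known to be
unnecessary. This follows from the semicircle laws for variance profiles of
G\"otze, Naumov and Tikhomirov \cite{GNT}, proved by combinatorics and a comparison
with Gaussian matrices, and of Chin \cite{Chin}, proved by truncation and sums over
trees. These laws do not cover a fixed non-zero mean, but they could be combined
with the treatment of the mean in \cite{KK}. Our contribution is therefore the
proof rather than the statement.

We keep the reduction by de Finetti's theorem and replace everything after it. The
argument follows a single quantity: the average distance $D_N$ between the diagonal
entries of the resolvent of the centred matrix and the Stieltjes transform of
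$\sigma_v$. Far enough from the real axis, $D_N$ is at most a fixed fraction of
itself plus an error of small expectation. It also hardly changes when one row and
the corresponding column are replaced. Hence $D_N\to0$ almost surely. The mean is
removed by a trace bound, which holds because neighbouring columns of a band
pattern differ in at most two places. No paths are counted and no matrix is
diagonalised. Strict and periodic bands are treated together, and there is only one
mode of convergence to consider.

Most of the tools are classical. The resolvent method goes back to Pastur
\cite{Pastur} and was applied to band matrices in \cite{MPK}. Working at large
imaginary part, where the self-consistent equation contracts, is a standard part of
that method; see \cite{PS}. Concentration by means of a rank bound and bounded
differences is used in \cite{GL,BCC}. The insight that the matrix of means is
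approximately of low rank is due to \cite{KK}, and Lemma~\ref{lem:mean} is an
elementary way of exploiting it. Apart from basic analysis and probability, the
proof of the main theorem quotes only de Finetti's theorem and McDiarmid's
inequality. Both are stated where they are needed.

Section~\ref{sec:wigner} deals with independent entries of arbitrary mean. In
Section~\ref{sec:finetti} we deduce the main result, Theorem~\ref{thm:main}. It
gives almost sure convergence under the above assumptions on the band, with a
finite fourth moment and without the summability condition. Section~\ref{sec:norm}
is not needed for it. There we give a short proof of the norm asymptotics
\cite[Theorem 31]{KK}, for entries with all moments and $w_N\ge cN^q$. We do not
reprove the finer norm asymptotics for centred matrices in \cite[Theorem 28]{KK}.

\section{Wigner band ensembles}\label{sec:wigner}

We first describe the bands and record the three properties of them that we use.
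The second subsection contains the semicircle law for independent entries.
Throughout, $|\cdot|$ applied to a vector is the Euclidean norm, and $\|\cdot\|$ is
the corresponding operator norm.

\subsection{Strict and periodic bands}

\begin{definition}\label{def:band}
Let $0\le b_N\le N-1$ be integers and $w_N:=\min(N,2b_N+1)$.
\begin{itemize}
\item[a)] The \emph{band pattern} $A_N$ is the $N\times N$ matrix whose $(i,j)$
entry is $1$ if $d(i,j)\le b_N$ and $0$ otherwise. Here $d(i,j)=|i-j|$ for
\emph{strict} bands and $d(i,j)=\min(|i-j|,N-|i-j|)$ for \emph{periodic} bands.
\item[b)] The bands are \emph{admissible} if $b_N\to\infty$ and, in the strict
case, $b_N/N$ converges to $0$ or to $1$.
\item[c)] A \emph{Wigner band ensemble} with law $\rho$ is a sequence of real
symmetric random matrices $W_N$ that vanish wherever $A_N$ does, and whose
remaining entries on and above the diagonal are, for each $N$, independent with law
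$\rho$. The joint distribution for different $N$ is arbitrary.
\end{itemize}
\end{definition}

We often drop the index $N$. Write the number of ones in $A$ as $(1-\theta)Nw$. The
symmetric matrix $A$ has ones on its diagonal, and it has the following properties.
\begin{itemize}
\item[(A1)] Each row and each column contains at most $w$ ones.
\item[(A2)] Neighbouring columns differ in at most two entries.
\item[(A3)] $0\le\theta_N\le\frac14$, and $\theta_N\to0$ for admissible bands.
\end{itemize}
The first two are clear. For periodic bands $\theta=0$. For strict bands put
$k=\min(b,N-1-b)$. Adding up the lengths of the diagonals gives $Nw-k(k+1)$ ones.
Since $2k+1\le w\le N$, we get $\theta\le(2k+1)/(4N)$, and (A3) follows.

\subsection{The semicircle law for arbitrary means}

\begin{theorem}\label{thm:wigner}
Let $(W_N)_N$ be a Wigner band ensemble with admissible bands, whose law $\rho$ has
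mean $m$, variance $v$ and a finite fourth moment. Then the eigenvalue distribution
measures $\mu_N$ of $W_N/\sqrt{w_N}$ converge weakly almost surely to $\sigma_v$.
\end{theorem}

We recall some facts about the Stieltjes transform $\int(z-x)^{-1}d\nu(x)$ of a
finite measure $\nu$; see \cite[Section 2.4]{AGZ}. It is analytic for
$\eta:=\im z>0$ and determines $\nu$. The transform $s=s(z)$ of $\sigma_v$
satisfies
\begin{equation}\label{eq:s}
 1/s=z-vs,\qquad |s|\le1/\eta .
\end{equation}
For a real symmetric matrix $H$, the resolvent $G=(z-H)^{-1}$ is symmetric and has
norm at most $1/\eta$. The transform of the eigenvalue distribution measure of $H$
is $\frac1N\tr G$.

The proof needs two deterministic estimates. The first will dispose of the mean.

\begin{lemma}\label{lem:mean}
Every complex $N\times N$ matrix $K$ satisfies $|\tr(KA)|\le4Nw^{1/4}\|K\|$.
\end{lemma}

\begin{proof}
Let $a_i$ be the $i$-th column of $A$ and $\ell=\lceil\sqrt w\,\rceil$. Cut
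$\{1,\dots,N\}$ into at most $2N/\ell$ intervals of at most $\ell$ elements. An
interval $I$ with first element $k$ and indicator vector $\mathbf 1_I$ contributes
\[
 \sum_{i\in I}e_i^TKa_i=\mathbf 1_I^TKa_k+\sum_{i\in I}e_i^TK(a_i-a_k)
\]
to the trace. By (A1) we have $|\mathbf 1_I|\,|a_k|\le\sqrt{\ell w}$. By (A2) we
have $|a_i-a_k|^2\le2(\ell-1)\le2\sqrt w$. Summation over $I$ gives
\[
 |\tr(KA)|\le\Big(\frac{2N}{\ell}\sqrt{\ell w}+N\sqrt2\,w^{1/4}\Big)\|K\|
 \le4Nw^{1/4}\|K\| . \qedhere
\]
\end{proof}

The second estimate serves both for the expectation and for the fluctuations.

\begin{lemma}\label{lem:row}
If two real symmetric matrices $H$ and $H'$ agree outside row $i$ and column $i$,
then their resolvents satisfy $\sum_j|G_{jj}-G'_{jj}|\le4/\eta$.
\end{lemma}

\begin{proof}
The sum equals $\tr U(G-G')$ for a suitable diagonal unitary $U$. The matrix
$U(G-G')=UG(H-H')G'$ has rank at most $2$ and norm at most $2/\eta$. So it has at
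most two non-zero eigenvalues, counted with multiplicity, and each has modulus at
most $2/\eta$.
\end{proof}

Now fix $z$ with $\eta>\sqrt v$. In the situation of Theorem~\ref{thm:wigner} put
\[
 Y:=W-mA,\qquad H:=\frac{Y}{\sqrt w},\qquad G:=(z-H)^{-1},\qquad
 D_N:=\frac1N\sum_{i=1}^N|G_{ii}-s| ,
\]
and let $\kappa:=\int(x-m)^4d\rho(x)$.

\begin{proposition}\label{prop:contraction}
For $\eta>\sqrt v$ we have
\[
 (\eta^2-v)\,\IE D_N\le\frac{\sqrt v+\sqrt{2\kappa}/\eta}{\sqrt w}
 +\frac v\eta\Big(\theta+\frac5w\Big).
\]
\end{proposition}

\begin{proof}
Let $J_i=\{j\ne i: A_{ij}=1\}$. Let $G^{(i)}$ be the resolvent of the matrix
obtained from $H$ by setting row $i$ and column $i$ to zero. The Schur complement
formula reads
\[
 \frac1{G_{ii}}=z-\frac{Y_{ii}}{\sqrt w}
 -\frac1w\sum_{j,k\in J_i}Y_{ij}G^{(i)}_{jk}Y_{ik}
 =z-Z_i-\frac vw\sum_{j\in J_i}G^{(i)}_{jj},
\]
where
\begin{equation}\label{eq:Z}
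 Z_i:=\frac{Y_{ii}}{\sqrt w}+\frac1w\Big[\sum_{j\in J_i}(Y_{ij}^2-v)G^{(i)}_{jj}
 +2\sum_{j,k\in J_i,\;j<k}Y_{ij}Y_{ik}G^{(i)}_{jk}\Big].
\end{equation}
Compare this with \eqref{eq:s}. Using $|sG_{ii}|\le\eta^{-2}$ and then
Lemma~\ref{lem:row}, we find
\begin{align*}
 \eta^2|G_{ii}-s|\le\Big|\frac1s-\frac1{G_{ii}}\Big|
 &=\Big|Z_i+\frac vw\sum_{j\in J_i}G^{(i)}_{jj}-vs\Big|\\
 &\le|Z_i|+\frac vw\sum_{j\in J_i}|G_{jj}-s|
 +\frac v\eta\Big(\frac4w+1-\frac{\#J_i}{w}\Big).
\end{align*}
Average over $i$. By (A1) each $j$ belongs to at most $w$ of the sets $J_i$, and
the average of $1-\#J_i/w$ is $\theta+1/w$. Therefore
\begin{equation}\label{eq:contraction}
 \eta^2D_N\le vD_N+\frac1N\sum_{i=1}^N|Z_i|+\frac v\eta\Big(\theta+\frac5w\Big).
\end{equation}
It remains to estimate $Z_i$. The variables $Y_{ij}^2-v$ and $Y_{ij}Y_{ik}$ in
\eqref{eq:Z} are pairwise orthogonal, with second moments $\kappa-v^2$ and
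$v^2\le\kappa$ respectively. Row $i$ of $Y$ is independent of $G^{(i)}$. Given
$G^{(i)}$, the square bracket thus has second absolute moment at most
\[
 2\kappa\sum_{j,k\in J_i}|G^{(i)}_{jk}|^2\le2\kappa w/\eta^2 ,
\]
because each row of $G^{(i)}$ has length at most $1/\eta$. Hence
$\IE|Z_i|\le(\sqrt v+\sqrt{2\kappa}/\eta)/\sqrt w$, and the claim follows from
\eqref{eq:contraction}.
\end{proof}

The last ingredient is the bounded differences inequality \cite{McDiarmid}. Let $f$
be a real measurable function of $N$ independent random vectors that changes by at
most $c$ when any one of them is changed. Then
$\IP(f\ge\IE f+t)\le\exp(-2t^2/(Nc^2))$ for all $t>0$.

\begin{proof}[Proof of Theorem~\ref{thm:wigner}]
Keep $z$ fixed with $\eta>\sqrt v$. By Proposition~\ref{prop:contraction} and (A3)
we have $\IE D_N\to0$. The quantity $D_N$ is a function of the $N$ independent
vectors $(Y_{ij})_{j\ge i}$. Changing the $i$-th vector affects only row $i$ and
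column $i$, so by Lemma~\ref{lem:row} it changes $D_N$ by at most $4/(N\eta)$.
Consequently
\[
 \IP(D_N\ge\IE D_N+t)\le e^{-N\eta^2t^2/8},
\]
and the Borel--Cantelli lemma shows that $D_N\to0$ almost surely.

Let $\widetilde G$ be the resolvent of $W/\sqrt w$. Then
$\widetilde G-G=mw^{-1/2}\widetilde GAG$. Lemma~\ref{lem:mean} with
$K=G\widetilde G$ yields
\[
 \Big|\frac1N\tr\widetilde G-s\Big|\le D_N+\frac{4|m|}{\eta^2w^{1/4}}
 \longrightarrow0\qquad\text{almost surely}.
\]
Thus, on one event of probability one, the Stieltjes transform of $\mu_N$ tends to
$s(z)$ for all $z$ with rational coordinates and $\im z>\sqrt v$. On this event
every vague limit point of $(\mu_N)_N$ has transform $s(z)$ at these points,
because $(z-x)^{-1}$ vanishes as $|x|\to\infty$. By the identity theorem the limit
point is $\sigma_v$. Helly's selection theorem gives $\mu_N\to\sigma_v$ vaguely,
and hence weakly, since $\sigma_v$ is a probability measure.
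\end{proof}

\begin{remark}\label{rem:second}
A finite second moment suffices in Theorem~\ref{thm:wigner}. All we need is
$\max_i\IE|Z_i|\to0$, and the fourth moment was required only for the first sum in
\eqref{eq:Z}. In that sum write $Y_{ij}^2=\min(Y_{ij}^2,T)+(Y_{ij}^2-T)_+$ and
centre both parts. Orthogonality for the first part and the triangle inequality for
the second give
\[
 \frac1w\,\IE\Big|\sum_{j\in J_i}(Y_{ij}^2-v)G^{(i)}_{jj}\Big|
 \le\frac1\eta\Big(\frac T{\sqrt w}+2\int\big((x-m)^2-T\big)_+d\rho(x)\Big).
\]
For $T=w^{1/4}$ the right hand side tends to zero.
\end{remark}

\section{Exchangeable entries and de Finetti band ensembles}\label{sec:finetti}

The passage from independent to exchangeable entries follows \cite{KK}. Since
Theorem~\ref{thm:wigner} is an almost sure statement, one integration is enough.

\subsection{Exchangeable sequences}

An infinite sequence $\xi=(\xi_n)_{n\in\IN}$ of real random variables is
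\emph{exchangeable} if its law is invariant under permutations of finitely many
indices. We use de Finetti's theorem in the form due to Hewitt and Savage
\cite[Theorem 7.4]{HS}.

\begin{theorem}\label{thm:definetti}
For every such sequence there is a probability measure $\pi$ on the space of Borel
probability measures on $\IR$ such that
\begin{equation}\label{eq:definetti}
 \IP(\xi\in E)=\int\rho^{\otimes\IN}(E)\,d\pi(\rho)
 \qquad\text{for all Borel sets }E\subset\IR^{\IN}.
\end{equation}
\end{theorem}

If $\IE|\xi_1|^p<\infty$, then $\pi$-almost every $\rho$ has a finite $p$-th
moment. Assume this for $p=2$. By the strong law of large numbers, the limits
\[
 M:=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\xi_k,\qquad
 V:=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\xi_k^2-M^2
\]
exist $\rho^{\otimes\IN}$-almost surely for $\pi$-almost every $\rho$, and they
equal the mean and the variance of $\rho$. By \eqref{eq:definetti} they exist
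$\IP$-almost surely. They are called the \emph{limiting empirical mean} and
\emph{variance} of $\xi$.

\subsection{The random semicircle law}

\begin{definition}
A \emph{de Finetti band ensemble} drawn from $\xi$ is a sequence of real symmetric
matrices $F_N$ that vanish wherever $A_N$ does. For each $N$, the remaining places
on and above the diagonal are filled, by a deterministic rule, with variables
$\xi_n$ having distinct indices $n$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $(F_N)_N$ be a de Finetti band ensemble drawn from an infinite exchangeable
sequence with $\IE\xi_1^4<\infty$ and limiting empirical variance $V$. Assume that
$b_N\to\infty$, and that either
\begin{enumerate}
\item the bands are periodic, or
\item the bands are strict and $b_N/N$ converges to $0$ or to $1$.
\end{enumerate}
Then the eigenvalue distribution measures $\mu_N$ of $F_N/\sqrt{w_N}$ converge to
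$\sigma_V$ weakly almost surely, and in particular weakly in probability.
\end{theorem}

\begin{proof}
Let $E\subset\IR^{\IN}$ be the set of sequences for which $V$ exists and
$\mu_N\Rightarrow\sigma_V$. It is a Borel set, because $\mu_N$ depends continuously
on finitely many coordinates, $v\mapsto\sigma_v$ is continuous, and weak
convergence is metrisable. For $\pi$-almost every $\rho$ the fourth moment is
finite. Under $\rho^{\otimes\IN}$ the matrices $F_N$ form a Wigner band ensemble
with law $\rho$, and $V$ is almost surely the variance of $\rho$.
Theorem~\ref{thm:wigner} gives $\rho^{\otimes\IN}(E)=1$, and \eqref{eq:definetti}
gives $\IP(\xi\in E)=1$.
\end{proof}

This contains parts a) and b) of \cite[Theorem 23]{KK}. By
Remark~\ref{rem:second}, the same proof works under the weaker assumption
$\IE\xi_1^2<\infty$.

\section{The operator norm for de Finetti band matrices}\label{sec:norm}

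On the scale $w_N$ the operator norm is governed by the mean. In \cite{KK} this is
deduced from a sharp bound for the centred part, whose proof takes a truncation and
a long enumeration of paths. We observe that a crude bound by row sums is enough.

\begin{theorem}\label{thm:norm}
Let $(F_N)_N$ be a strict or periodic de Finetti band ensemble drawn from a
sequence with finite moments of all orders and limiting empirical mean $M$. Assume
that $w_N\ge cN^q$ for some $c,q>0$. Then almost surely
\[
 \frac34|M|\le\liminf_{N\to\infty}\frac{\|F_N\|}{w_N}
 \le\limsup_{N\to\infty}\frac{\|F_N\|}{w_N}\le|M| .
\]
If the bands are admissible, then $\|F_N\|/w_N\to|M|$ almost surely.
\end{theorem}

We use the Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{CT} in the
following form. For $p\ge2$, independent centred variables $\zeta_1,\dots,\zeta_n$
satisfy $\|\sum_k\zeta_k\|_{L^p}\le C_p\sqrt n\max_k\|\zeta_k\|_{L^p}$.

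\begin{proof}
By \eqref{eq:definetti} we may assume that the $\xi_n$ are independent with a law
$\rho$ that has all moments, so that $M$ is the mean $m$ of $\rho$. The norm of a
symmetric matrix is at most its largest absolute row sum. This fact and the test
vector $(1,\dots,1)$ give $(1-\theta)w\le\|A\|\le w$. In view of (A3) it suffices
to prove that $Y=F-mA$ satisfies $\|Y\|/w\to0$ almost surely.

We have $\|Y\|^2\le\max_iR_i$, where $R_i=\sum_j|(Y^2)_{ij}|$. Fix $p\ge2$ with
$pq>4$, and let $C$ denote constants depending only on $p$ and $\rho$. The entry
$(Y^2)_{ii}$ has $L^p$-norm at most $Cw$. For $j\ne i$,
\[
 (Y^2)_{ij}=Y_{ij}(Y_{ii}+Y_{jj})+\sum_{k\ne i,j}Y_{ik}Y_{kj}
\]
is a sum of independent centred variables, of which at most $w$ are not identically
zero. Its $L^p$-norm is therefore at most $C\sqrt w$. It vanishes unless
$d(i,j)\le2b$, which leaves at most $2w$ values of $j$. Thus
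$\|R_i\|_{L^p}\le Cw^{3/2}$, and for $\varepsilon>0$ Markov's inequality gives
\[
 \IP(\|Y\|>\varepsilon w)\le\sum_{i=1}^N\IP(R_i>\varepsilon^2w^2)
 \le C\varepsilon^{-2p}Nw^{-p/2}.
\]
This is summable in $N$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\end{document}
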